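# Separating cuts from binary knapsack sets: near-linear in the weights for split cuts, quadratic under SETH for rank-1 Chvátal-Gomory cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 Chvátal-Gomory cuts from a binary knapsack set can be separated in time quadratic in the largest weight $a_{MAX}$, by enumerating the multiplier of the knapsack constraint and solving a knapsack problem for each value. We ask whether both factors of $a_{MAX}$ are needed, ignoring factors polynomial in the input length. For Chvátal-Gomory cuts they are, assuming the Strong Exponential Time Hypothesis (SETH). Under the same assumption, the optimal exponent for detecting a violation of $a_{MAX}^{-\theta}$ is $1+\theta$, for every $0<\theta\le1$. For the larger family of split cuts one factor suffices: we give an exact separation algorithm that is near-linear in $a_{MAX}$. It rests on a Sperner-type bound on the sets of variables that an optimal cut can complement.

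## 1 Introduction

Chvátal-Gomory (CG) cuts and split cuts [8] are two basic families of cutting planes. The second contains the first, and has the same closure as mixed-integer rounding (MIR) cuts [21, 10]. Separation is NP-hard for both families on general polyhedra [12, 7]. Split cuts are therefore separated by heuristics [20] or through mixed-integer programs [3, 10], although polynomial time is possible in fixed dimension [5].

For a single knapsack constraint, several classes of inequalities remain NP-hard to separate [11], and exact separation over the integer hull has been used to measure the strength of MIR cuts [13]. Pseudopolynomial algorithms are available in this setting. Improving on Park and Lee [22], Maggiorano, Gualandi, Avella and Mele [19] separate rank-1 CG cuts from a binary knapsack set with $n$ items in $O(n^3a_{MAX}^2)$ operations. Their method *i)* lists $O(na_{MAX})$ multipliers for the constraint and *ii)* runs a knapsack dynamic program for each of them.

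Each step contributes one factor $a_{MAX}$. Since the subproblems in step *ii)* all come from the same weights, one may hope to share work among them. The known conditional lower bounds for knapsack problems [1, 9] cannot exclude this. Indeed, let $O^*$ hide factors polynomial in the binary input length. Dynamic programming and the ellipsoid method [14] then separate over the integer hull itself in time $O^*(a_{MAX})$.

**Our contribution.** We show that the second factor can be removed for split cuts and, under SETH, cannot be removed for CG cuts.

In Section 2 we separate exactly over the split closure of a binary knapsack set in $O^*(a_{MAX})$ time (Theorem 4). The variables complemented by an optimal cut satisfy an exchange inequality, and we prove that few sets of nearly equal weight can satisfy it (Theorem 3).

In Section 3 we prove that, under SETH, membership in the first CG closure cannot be decided in time $O^*(a_{MAX}^{2-\varepsilon})$ for any $\varepsilon>0$ (Theorem 7). The exponent of $a_{MAX}$ in [19] is thus conditionally optimal. The same construction determines the trade-off between running time and violation tolerance.

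Consequently, among the linear relaxation, the CG closure, the split closure and the integer hull, only the CG closure requires quadratic time under SETH. Our results are theoretical, and we report no experiments.

## 2 Split Cuts from the Knapsack Substructure

Let $N=\{1,\dots,n\}$, let $0<a_j\le b$ be integers, and let $a_{MAX}=\max_j a_j\ge2$. We consider
$$KP=\{x\in[0,1]^n: ax\le b\},$$
its integer hull $KP_I$, and its first CG closure $KP^1$. A *split cut* is an inequality valid for all $x\in KP$ with $\xi(x)\le0$ or $\xi(x)\ge1$, for some affine function $\xi$ with integer coefficients. The split cuts define the split closure $KP^S$, and $KP_I\subseteq KP^S\subseteq KP^1\subseteq KP$.

We write $w(I)=\sum_{j\in I}w_j$, $t^\pm=\max\{\pm t,0\}$ and $\operatorname{frac}(t)=t-\lfloor t\rfloor$. A congruence with no stated modulus is taken modulo 1. As in [19], the candidate multipliers are
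$$C=\{p/|a_i| : i\in N,\ p\in\mathbb Z,\ 0\le p<|a_i|\}.$$

Fix a rational point $\bar x\in KP$. Replacing $x_j$ by $1-x_j$ preserves split cuts, so throughout this section we assume $\bar x_j\le1/2$ for all $j$ and allow $a_j$ and $b$ to be negative.

For $K\subseteq N$, define $y_0=b-ax$, $y_j=1-x_j$ for $j\in K$, and $y_j=x_j$ for $j\in N\setminus K$. A *configuration* consists of $K$ and real numbers $u,f,g_0,\dots,g_n$ such that
$$f\equiv u(b-a(K)),\qquad g_0\equiv-u,\qquad g_j\equiv ua_j\ \ (j\in K),\qquad g_j\equiv-ua_j\ \ (j\in N\setminus K).$$
The function $b-a(K)-y_0+\sum_{j\in K}a_jy_j-\sum_{j\in N\setminus K}a_jy_j$ vanishes identically. Hence $\xi=f+\sum_{j=0}^ng_jy_j$ has integer coefficients as a function of $x$. If $0\le f\le1$, the MIR inequality
$$(1-f)\,\xi\le\sum_{j=0}^ng_j^+y_j\tag{1}$$
is a split cut. It clearly holds when $\xi\le0$, and when $\xi\ge1$ its right-hand side is at least $\xi-f\ge(1-f)\xi$.

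Let $\bar y$ be the value of $y$ at $\bar x$, let $S^\pm=\sum_{j=0}^n g_j^\pm\bar y_j$, and let $\lambda=\xi(\bar x)=f+S^+-S^-$. The violation of (1) has four equivalent expressions:
$$\begin{aligned}V&=(1-f)\lambda-S^+=f(1-\lambda)-S^-\\&=\lambda(1-\lambda)-(1-\lambda)S^+-\lambda S^-=f(1-f)-fS^+-(1-f)S^-.\end{aligned}\tag{2}$$
We call a configuration *violated* if $V>0$ and $0\le f\le1$. The first two expressions show that
$$\text{if }V>0\text{ and one of }f,\lambda\text{ lies in }[0,1],\text{ then both lie in }(0,1).\tag{3}$$

The following proposition specializes known descriptions of the split closure [21, 2, 10]. We prove the form that we need, using a membership linear program in the style of [6].

**Proposition 1.** *If $\bar x\notin KP^S$, there is a violated configuration with $u\in C$, with $|g_j|<1$ for $0\le j\le n$, and with $g_j<0<\bar x_j$ for all $j\in K$.*

*Proof.* Let $\xi=cx-\delta$ give a split cut violated by $\bar x$. Then $\lambda=\xi(\bar x)\in(0,1)$. Replacing $\xi$ by $1-\xi$ if necessary, we assume $\lambda\le1/2$. Consider
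$$\max\{cd:\ \bar x+d/\lambda\in KP,\ \ \bar x-d/(1-\lambda)\in KP\}.$$
Its value is less than $\lambda(1-\lambda)$. Otherwise, after scaling $d$, we could write $\bar x$ as a convex combination of two points of $KP$ with $\xi=1$ and $\xi=0$.

Since $\lambda,\bar x_j\le1/2$, the constraints are
$$-\lambda\bar x_j\le d_j\le\min\{\lambda(1-\bar x_j),(1-\lambda)\bar x_j\},\qquad-(1-\lambda)\bar y_0\le ad\le\lambda\bar y_0.$$
Write $e_j=c_j-ua_j$. By duality, the optimal value is the minimum over $u\in\mathbb R$ of
$$h(u)=\sum_{j\in N}\Big(e_j^+\min\{\lambda(1-\bar x_j),(1-\lambda)\bar x_j\}+e_j^-\lambda\bar x_j\Big)+\big(\lambda u^++(1-\lambda)u^-\big)\bar y_0.$$
This function is nonnegative and piecewise linear, so it has a minimizer $u$ equal to $0$ or to some $c_i/a_i$.

Take $K=\{j:e_j>0,\ \bar x_j>\lambda\}$, $f=ub-\delta+e(K)$ and $g_0=-u$. Take $g_j=-e_j$ on $K$ and $g_j=e_j$ on $N\setminus K$. This configuration represents $\xi$, and $h(u)=(1-\lambda)S^++\lambda S^-$. By (2) and (3) it is violated.

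Now reduce $u$ modulo 1, and move each $g_j$ towards zero by integer steps until $|g_j|<1$, keeping $f$ fixed. By the last expression in (2), $V$ does not decrease. Finally, if $j\in K$ has $g_j=0$, then $ua_j\in\mathbb Z$ and $j$ can be removed from $K$. □

For a given $u$, let
$$\alpha_j=\operatorname{frac}(-ua_j),\qquad J=\{j\in N:\alpha_j>0,\ \bar x_j>0\}.$$
In Proposition 1, an index $j\in N\setminus J$ lies outside $K$ and has $g_j\bar y_j=0$, so we may set $g_j=\alpha_j$. The set $J$ is partitioned into three parts:

- $K$, where $g_j=-\alpha_j$;
- $J^+$, where $g_j=\alpha_j$;
- $J^-$, where $g_j=\alpha_j-1$.

The number $B=1-f+\alpha(K)$ satisfies $B\equiv-ub$. Conversely, once $u$, $g_0\equiv-u$ and $B\equiv-ub$ are fixed, every partition $(K,J^+,J^-)$ of $J$ defines a configuration. Writing $A=1-f$, we have
$$\begin{gathered}A=B-\alpha(K),\qquad\lambda=1-B+g_0\bar y_0+\sum_{j\in J}\alpha_j\bar x_j-\bar x(J^-),\\ V=A\lambda-\sum_{j\in J^+}\alpha_j\bar x_j-g_0^+\bar y_0.\end{gathered}\tag{4}$$
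A violated partition satisfies $\alpha(K)/2\le S^-<1$, and therefore
$$\alpha(K)<2,\qquad0<B<3.\tag{5}$$

For $F\subseteq J$, we say that $L\subseteq F$ is *rigid in $F$* if
$$\alpha(D)\,\bar x(E)\le\sum_{j\in D\cup E}\alpha_j\bar x_j\qquad\text{for all }D\subseteq L,\ E\subseteq F\setminus L.\tag{6}$$
In this case $L\cap F'$ is rigid in $F'$ for every $F'\subseteq F$.

Rigidity can be tested in $O(n^2)$ operations. For fixed $E$, a worst set $D$ is $\{j\in L:\bar x_j<\bar x(E)\}$, so only $n+1$ sets $D$ need to be tried. For each of them, a worst set $E$ is $\{j\in F\setminus L:\alpha_j<\alpha(D)\}$.

**Proposition 2.** *Fix $u,g_0,B$ for which a violated partition exists. Among the violated partitions choose one maximizing $V$ and, subject to this, $|J^+|$. Then:*

*(i) $J^+=\{j\in J:\alpha_j\le A,\ \bar x_j\le\lambda\}$, and every other $j\in J$ with $\alpha_j\le A$ belongs to $K$;*

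*(ii) $K\cap F$ is rigid in $F=\{j\in J:A<\alpha_j\le1/2\}$.*

*Proof.* (i) Moving $j$ from $K$ to $J^+$ preserves $\lambda$ and changes $V$ by $\alpha_j(\lambda-\bar x_j)$. Moving $j$ from $J^-$ to $J^+$ preserves $f$ and changes $V$ by $\bar x_j(A-\alpha_j)$. The reverse moves give the opposite changes. By (3), any of these moves that does not decrease $V$ produces a violated partition.

Our choice of partition therefore implies that $\bar x_j>\lambda$ on $K$, that $\alpha_j>A$ on $J^-$, and that $\bar x_j\le\lambda$ and $\alpha_j\le A$ on $J^+$.

(ii) By (i), $F\setminus K\subseteq J^-$. Suppose that $D\subseteq K\cap F$ and $E\subseteq F\setminus K$ violate (6), and move both sets to $J^+$. By (4), $V$ increases by
$$\lambda\,\alpha(D)+A\,\bar x(E)+\alpha(D)\bar x(E)-\sum_{j\in D\cup E}\alpha_j\bar x_j>0.$$
The new partition cannot be violated. By (3), this forces $f-\alpha(D)<0$ and $\lambda+\bar x(E)>1$. Since $\alpha_j,\bar x_j\le1/2$ on $F$, the original partition then satisfies
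$$S^-\ge\sum_{j\in D}\alpha_j(1-\bar x_j)+\sum_{j\in E}(1-\alpha_j)\bar x_j>\frac{f+(1-\lambda)}2\ge f(1-\lambda).$$
By (2), this contradicts $V>0$. □

The next theorem replaces the dynamic program of step *ii)*. Its bound depends on the smallest $\alpha_j$, and not on the denominators of the $\alpha_j$.

**Theorem 3.** *Let $F$ have $\nu$ elements, with $\bar x_j>0$ and $\alpha_j\ge\underline\alpha>0$ for all $j\in F$. For every $W\ge0$, at most $2\nu W/\underline\alpha$ nonempty sets $L$ are rigid in $F$ and satisfy $W\le\alpha(L)\le W+\underline\alpha/2$.*

*Proof.* We use induction on $\nu$, the case $\nu=0$ being trivial. We may assume that some such set exists, so that $2W/\underline\alpha\ge1$. None of these sets contains another, because their weights differ by less than $\underline\alpha$.

Let $\mathcal G$ be the family of those with at least two elements, and let $U$ be their union. There are at most $\nu-|U|$ singletons. It therefore suffices to prove $|\mathcal G|\le2|U|W/\underline\alpha$ when $\mathcal G\ne\emptyset$.

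For $L\in\mathcal G$, inequality (6) with $D=L$ and $E=U\setminus L$ gives
$$W\,\bar x(U\setminus L)\le\sum_{j\in U}\alpha_j\bar x_j.$$
Let $n_j$ be the number of members of $\mathcal G$ containing $j$. Summing over $\mathcal G$, we obtain
$$\sum_{j\in U}\bar x_j\Big((W-\alpha_j)|\mathcal G|-Wn_j\Big)\le0.$$
Hence some $j\in U$ satisfies $(W-\alpha_j)|\mathcal G|\le Wn_j$. This index lies in a member with at least two elements, so $W-\alpha_j\ge\underline\alpha/2>0$.

Deleting $j$ from the members containing it gives $n_j$ distinct nonempty sets that are rigid in $U\setminus\{j\}$. The induction hypothesis, applied with $W-\alpha_j$, gives $n_j\le2|U|(W-\alpha_j)/\underline\alpha$. The required bound on $|\mathcal G|$ follows. □

Algorithm 1 guesses the two thresholds of Proposition 2(i) and the few elements of $K$ with $\alpha_j>1/2$. It then builds the rigid sets one index at a time.

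**Algorithm 1** Separation over the split closure

```
Require: a, b, and x̄ ∈ KP with x̄ ≤ 1/2
Ensure:  a violated split cut, or the statement x̄ ∈ KP^S
for u ∈ C, g₀ ≡ −u with |g₀| < 1, and B ≡ −ub with 0 < B < 3 do
  for each prefix Z of J in increasing order of α do
    for each prefix J⁺ of Z in increasing order of x̄ do
      for each H ⊆ {j ∈ J∖Z : α(j) > 1/2} with |H| ≤ 3 do
        K₀ = (Z∖J⁺) ∪ H,   W = B − α(K₀),   List(0) = {∅}
        Sort F = {j ∈ J∖Z : α(j) ≤ 1/2} as j_1,…,j_ν by decreasing α
        for i = 1,…,ν do
          List(i) = all sets L and L ∪ {j_i}, with L ∈ List(i−1),
                    that are rigid in {j_1,…,j_i} and whose α-weight
                    lies in [W − (ν−i+1)·α(j_i), W]
        for L ∈ List(ν) do
          K = K₀ ∪ L
          if (K, J⁺, J∖(K ∪ J⁺)) is violated then return its cut (1)
return "x̄ ∈ KP^S"
```

**Theorem 4.** *Given a binary knapsack set and a rational $\bar x\in KP$, one can find a violated split cut, or conclude that $\bar x\in KP^S$, in $O(n^{11}a_{MAX}\log a_{MAX})$ arithmetic operations on numbers of polynomial length.*

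*Proof.* Every inequality returned by Algorithm 1 is a violated split cut. Conversely, suppose that $\bar x\notin KP^S$. By Proposition 1 and (5), some triple $u,g_0,B$ in the outer loop admits a violated partition. Take the partition of Proposition 2.

Among the guesses are $Z=\{j\in J:\alpha_j\le A\}$, the correct set $J^+$, and $H=\{j\in K\setminus Z:\alpha_j>1/2\}$, which has at most three elements by (5). For this guess, $\alpha(K\cap F)=W-A$, and $A<\alpha_j$ for all $j\in F$. Thus each set $K\cap\{j_1,\dots,j_i\}$ is rigid and has weight in the interval prescribed for $\mathrm{List}(i)$. The partition is therefore examined, unless a cut has already been returned.

We now bound the running time. The nonnegative part of the interval for $\mathrm{List}(i)$ is covered by at most $2\nu$ intervals of length $\alpha_{j_i}/2$ with left endpoints in $[0,3)$. Theorem 3 gives $|\mathrm{List}(i)|=O(n^2/\alpha_{j_i})$. There are $O(n^5)$ guesses for each $u$, and each test takes $O(n^2)$ operations. The cost of one multiplier is therefore
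$$O\Big(n^9\Big(1+\sum_{j\in J}1/\alpha_j\Big)\Big).$$

Fix $i,j\in N$, and let $Q$ be the reduced denominator of $a_j/a_i$. As $u$ runs through the values $p/|a_i|$, the number $\alpha_j$ takes each of $0,1/Q,\dots,(Q-1)/Q$ exactly $|a_i|/Q$ times. The reciprocals of its nonzero values sum to
$$\frac{|a_i|}{Q}\sum_{t=1}^{Q-1}\frac Qt=O(a_{MAX}\log a_{MAX}).$$
Summing over the $n^2$ pairs $(i,j)$ gives the bound. Each number computed is obtained as in (4) or (6) from $\bar x$ and multiples of a single $1/|a_i|$, so it has polynomial length. □

When no $g_j$ is positive, a violated inequality (1) is the CG cut $\xi\le0$. The exchange in Proposition 2 creates positive coefficients, so it is not available within the family of CG cuts. The next section shows that, under SETH, no other method achieves the same saving for them.

## 3 A Lower Bound for Chvátal-Gomory Cuts

We return to positive weights and an arbitrary rational $\bar x\in KP$. The largest violation of a rank-1 CG cut is
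$$z^*=\max_{c\in\mathbb Z^n}\Big(c\bar x-\big\lfloor\max_{x\in KP}cx\big\rfloor\Big).$$
By linear programming duality, this is the value computed in [19]. We have $z^*\ge0$, with equality exactly when $\bar x\in KP^1$.

SETH [16] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$. To obtain the exponent 2, we encode about half of a truth assignment in the multiplier of step *i)* and the rest in the solution of step *ii)*. We pass through two intermediate problems.

A *cyclic instance* consists of a positive integer $M$ and $n_0$ items. Item $j$ has a *frequency* $\phi_j\in\frac1M\mathbb Z$ and a rational *mass* $\mu_j>0$. For an integer $p\ge0$, put
$$\alpha_j(p)=\operatorname{frac}(p\phi_j),\qquad\Phi(p)=\sum_j\big(1-\alpha_j(p)\big)\mu_j.$$
A pair $(p,I)$, where $I$ is a set of items, is *feasible* if $\sum_{j\in I}\alpha_j(p)<1$. Its *value* is $\mu(I)-\Phi(p)$. Let $\zeta$ be the largest value of a feasible pair. Taking $p=0$ and all the items shows that $\zeta\ge0$.

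**Proposition 5.** *Given a cyclic instance and a rational $\sigma>0$ with $\sigma\sum_j\mu_j\le1/2$, one can construct in polynomial time a binary knapsack set and a point $\bar x\in KP$ with $n=3n_0+8$, $a_{MAX}=M$, $b\le nM$ and $z^*=\sigma\zeta$.*

*Proof.* Give item $j$ the weight $a_j\in\{1,\dots,M\}$ with $a_j\equiv-M\phi_j\pmod M$, and set $\bar x_j=\sigma\mu_j$. Add $2n_0+8$ variables of weight $M$, called *anchors*, and set $b=(n_0+4)M$. Give the anchors the common value for which $a\bar x=b$. This value lies in $[1/4,1/2]$.

For $c\in\mathbb Z^n$ and $u\ge0$, write $e_j=c_j-ua_j$. Then $\max_{KP}cx\le ub+\sum_je_j^+$, with equality for an optimal dual multiplier $u$. If $u=p/M$, then $ub$ is an integer, so the violation of $c$ is at least
$$\sum_je_j\bar x_j-\Big\lfloor\sum_je_j^+\Big\rfloor,\tag{7}$$
again with equality when $u$ is optimal. For this $u$, integrality of $c$ means that $e_j\equiv\alpha_j(p)$ on the items and $e_j\equiv0$ on the anchors.

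Given a feasible pair $(p,I)$, choose $e_j=\alpha_j(p)$ on $I$, $e_j=\alpha_j(p)-1$ on the other items, and $e_j=0$ on the anchors. Then (7) is $\sigma$ times the value of the pair. Hence $z^*\ge\sigma\zeta$.

Conversely, let $c$ have positive violation and let $u$ be an optimal multiplier. Then
$$1>\max_{KP}cx-c\bar x=\sum_j\big(e_j^+(1-\bar x_j)+e_j^-\bar x_j\big).\tag{8}$$
Suppose that $uM\notin\mathbb Z$. Then $u>0$, and $e_j\ne0$ for every anchor. By complementary slackness, an optimal point satisfies $ax=b$, and each anchor equals 1 or 0 according to the sign of $e_j$. The items contribute between $0$ and $n_0M$ to $ax$, so there are at least four anchors of each sign. Two anchors of opposite signs have values $e_j$ differing by at least 1, and together contribute at least $1/4$ to (8). Four such pairs give a contradiction.

Thus $u=p/M$, and the violation equals (7). Lowering an $e_j\ge1$ by one, or raising an $e_j\le-1$ by one, does not decrease (7). We may therefore assume $|e_j|<1$ for all $j$, so that $e_j=0$ on the anchors. The first sum in (7) is then at most $1/2$, so the floor vanishes. Let $I$ be the set of items with $e_j\ge0$. The pair $(p,I)$ is feasible, and (7) is $\sigma$ times its value. □

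A *keyed instance* consists of:

- distinct primes $q_1,\dots,q_m\ge17$, with product $P$;
- a nonempty list of *summands* $w_h=t_h/Q_h\ge1$, in lowest terms, with $Q_h\mid P$;
- for each summand, an integer *key* $\pi_h$ coprime to $Q_h$;
- a positive integer $T$ and a rational $\gamma\in(0,1/2]$.

A set $H$ of summands is *compatible* if some $p$ coprime to $P$ satisfies $p\equiv\pi_h\pmod{Q_h}$ for all $h\in H$. Let $\Delta$ be the minimum of $T-w(H)$ over the compatible sets with $w(H)<T$. We also put
$$t=\sum_ht_h,\qquad\Omega=t\Big(1+\sum_iq_i\Big),$$
and let $R$ be the least power of 2 with $R\ge4(\Omega+T+1)$.

**Proposition 6.** *Given a keyed instance, one can construct a cyclic instance with $M=RP$, $O(R^2)$ items, total mass at most $2R^2$, and $\zeta=(\gamma-\Delta)^+$. The time required is polynomial in $R$ and the input length.*

*Proof.* For $\vartheta\in\frac1R\mathbb Z$ and $Q\mid P$, an *orbit* $(\vartheta,Q,\omega)$ is a collection of items placing total mass $\omega$ on each frequency $\vartheta+c/Q$, $0\le c<Q$. The cyclic instance has four parts.

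1. *Summand orbits.* Since $Q_h$ is coprime to $R$, $t_h$ and $\pi_h$, we can write $w_h/R\equiv\vartheta_h+c_h\pi_h/Q_h$, where $\vartheta_h\in\frac1R\mathbb Z$ and $c_h\in\{0,\dots,Q_h-1\}$ is coprime to $Q_h$. Create the orbit $(\vartheta_h,Q_h,w_h)$. The frequency $\vartheta_h+c_h/Q_h$ carries one *principal item* of mass $w_h$. Every other frequency carries two items of mass $w_h/2$.

2. *Guard orbits.* For each $i$, create the orbit $(1/R,q_i,t)$, using items of mass $1/2$.

3. *The filler.* This is one item of frequency $-T/R$ and mass $R-T$.

4. *The ballast.* This consists of $4R^2$ items of frequency $-1/R$, each of mass $\beta/(4R)$, with $\beta$ defined next.

The orbits have total mass $\Omega$. Call $p$ *regular* if $p\equiv1\pmod R$ and $p$ is coprime to $P$. Multiplication by a regular $p$ permutes the frequencies of each orbit modulo 1. Thus the orbits contribute the same amount $\Phi_0\in[0,\Omega]$ to $\Phi(p)$ for every regular $p$. We set
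$$\beta=R-\gamma-\Phi_0-T(R-T)/R\in[3R/4,R].$$
If $p\equiv s\pmod R$ with $1\le s<R$, the ballast contributes $s\beta$ to $\Phi(p)$. Hence
$$\Phi(p)=R-\gamma\qquad\text{for every regular }p.\tag{9}$$
The total mass is at most $\Omega+R+R^2\le2R^2$, and there are at most $2\Omega+1+4R^2$ items.

Let $(p,I)$ be feasible and let $s=p\bmod R$. We distinguish three cases.

(i) $s\ge2$. Here $\Phi(p)\ge2\beta\ge3R/2$. Each ballast item has $\alpha_j(p)\ge1/R$ and mass at most $1/4$, so $\mu(I)\le\Omega+R+R/4\le3R/2$. The value is at most zero.

(ii) $s=0$. An item with $\alpha_j(p)=0$ contributes at most zero to the value. This covers the filler, the ballast, and all orbits with $Q\mid p$.

For any other orbit, $d=Q/\gcd(p,Q)\ge17$, and $\alpha_j(p)$ takes each value $0,1/d,\dots,(d-1)/d$ on $Q/d$ frequencies. The orbit thus contributes at least $\omega Q/2$ to $\Phi(p)$. Its items with $\alpha_j(p)<1/4$ have total mass at most $\omega(Q/4+Q/d)$, and $I$ contains at most three of its other items. Its contribution to $\mu(I)$ is at most
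$$\omega\Big(\frac Q4+\frac Qd+3\Big)\le\omega Q\Big(\frac14+\frac4{17}\Big)<\frac{\omega Q}2.$$
Again the value is at most zero.

(iii) $s=1$. Call $R\alpha_j(p)-\mu_j$ the *loss* of item $j$. Since $w_h/R<1/Q_h$, an item of frequency $\vartheta_h+c/Q_h$ in the orbit of $h$ satisfies
$$R\alpha_j(p)=w_h+\frac R{Q_h}\big((pc-c_h\pi_h)\bmod Q_h\big),$$
where $R/Q_h>w_h\ge1$. Guard and ballast items have $R\alpha_j(p)\ge1$ and mass at most $1/2$. Consequently, the filler and the principal items with $p\equiv\pi_h\pmod{Q_h}$ have loss zero, and every other item has loss at least $1/2$. In particular, $\mu(I)<R$.

Suppose that some $q_i$ divides $p$. Compared with a regular multiplier, the $i$th guard orbit contributes an additional $t(q_i-1)/2\ge8t$ to $\Phi(p)$. No guard orbit contributes less. The contribution of the summand orbits drops by at most their total mass $t$. Thus $\Phi(p)\ge R-\gamma+7t>R$, and the value is negative.

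It remains to consider regular $p$. By (9), the value is $\mu(I)-R+\gamma$. It is negative if $I$ contains an item of loss at least $1/2$. If all losses in $I$ are zero but the filler is missing, then $\mu(I)\le\Omega$ and the value is again negative.

Otherwise $I$ consists of the filler and the principal items of a compatible set $H$. Feasibility is then equivalent to $w(H)<T$, and the value is $\gamma-(T-w(H))$. By the Chinese remainder theorem, every compatible set arises from a regular $p$. Since $\zeta\ge0$, we conclude that $\zeta=(\gamma-\Delta)^+$. □

We now encode satisfiability in a keyed instance. The grouping of clauses and the binary counters follow the Subset Sum reduction of Abboud, Bringmann, Hermelin and Shabtay [1]. As in that work, consistency is enforced by the convexity idea of Behrend [4]. Storing an assignment in the residues of a multiplier goes back at least to Lagarias [18]. In our construction the same prime serves two blocks of variables, one through the keys and one through the sum.

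**Theorem 7.** *Assume SETH, and let $0<\theta\le1$ and $\varepsilon>0$. No algorithm, given a binary knapsack set and a rational $\bar x\in KP$, distinguishes $z^*=0$ from $z^*\ge a_{MAX}^{-\theta}$ in time $O^*(a_{MAX}^{1+\theta-\varepsilon})$. In particular, membership in $KP^1$ cannot be decided in time $O^*(a_{MAX}^{2-\varepsilon})$. The same holds with $b$ in place of $a_{MAX}$ in the running times.*

*Proof.* We may assume $\varepsilon<1$. Fix a rational $\eta>0$ with $\theta-\varepsilon/2<\eta<\theta$, and fix $k$. By the sparsification lemma [17], a $k$-CNF formula on $v$ variables can be written, in time $2^{\varepsilon v/8}v^{O(1)}$, as a disjunction of at most $2^{\varepsilon v/8}$ $k$-CNF formulas on the same variables, each with $O(v)$ clauses. We treat one such formula, with $v$ large. Implied constants may depend on $k,\varepsilon,\eta$.

*Blocks and primes.* Set
$$\ell=\lceil v^{1/3}\rceil,\qquad m=\Big\lceil\frac v{(1+\eta)\ell}\Big\rceil,\qquad m'=\lceil\eta m\rceil\le m.$$
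After adding dummy variables, partition the variables into blocks $X_1,\dots,X_m,Y_1,\dots,Y_{m'}$ of size $\ell$. Put $Y_i=\emptyset$ for $m'<i\le m$. Number the assignments of each block from 1, so that an empty block has the single assignment 1.

Divide the clauses into $G=O(v^{2/3})$ groups of at most $\ell$ clauses, with $G\ge1$. Let $S_g$ be the set of indices $i$ such that group $g$ uses a variable of $X_i\cup Y_i$, so that $|S_g|\le k\ell$. Let $d_i$ be the number of groups with $i\in S_g$.

Choose distinct primes $q_1,\dots,q_m$ in $(G2^\ell,2G2^\ell]$, which is possible by the prime number theorem. Let $P'=q_1\cdots q_{m'}$. By the Chinese remainder theorem there are integers $0\le r_i<q_i$, with $r_i=0$ for $i>m'$, such that
$$T_0=\frac1{P'}+\sum_i\frac{r_i}{q_i}$$
is an integer. Note that $1\le T_0\le m$.

*Summands.* Write $\psi_i(y)=y^2+y/q_i$. There are $\Gamma=G+m$ classes of summands. We first specify a number $\rho_h$ and a key for each summand.

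- Class $g\le G$ has one summand for each assignment $(\chi_i,y_i)_{i\in S_g}$ of the blocks $(X_i,Y_i)_{i\in S_g}$ that satisfies group $g$. It has $\rho_h=\sum_{i\in S_g}\psi_i(y_i)$, and its key satisfies $\pi_h\equiv\chi_i\pmod{q_i}$ for $i\in S_g$. Since $1\le\chi_i,y_i<q_i$, the reduced denominator of $\rho_h$ is $\prod_{i\in S_g}q_i$, and the key is coprime to it.
- Class $G+i$ has summands with $\rho_h=r_i/q_i-d_i\psi_i(y)$ for each assignment $y$ of $Y_i$. The reduced denominator is $1$ or $q_i$, and we include one copy for each possible key modulo this denominator.

Let $\Theta=\lceil\sum_h|\rho_h|\rceil+m+2$, and let $g(h)$ be the class of $h$. The keyed instance is
$$w_h=\Theta\big(2^\Gamma+2^{g(h)-1}\big)+\rho_h,\qquad T=\Theta\big(\Gamma2^\Gamma+2^\Gamma-1\big)+T_0,\qquad\gamma=\frac2{P'}.$$

*Correctness.* Suppose that $H$ contains one summand from each class. Let $y_{gi}$ and $y_i$ be the assignments of $Y_i$ used in classes $g$ and $G+i$, respectively. Then
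$$T-w(H)=\frac1{P'}-\sum_{i\le m'}\ \sum_{g:\,i\in S_g}\big(\psi_i(y_{gi})-\psi_i(y_i)\big),\tag{10}$$
because the terms with $i>m'$ vanish.

If the formula has a satisfying assignment $(\chi_i,y_i)_{i\le m}$, choose $p\equiv\chi_i\pmod{q_i}$ for all $i$. In each class take the summand agreeing with this assignment and with $p$. The resulting set is compatible, so (10) gives $\Delta\le1/P'$.

Conversely, let $H$ be compatible with $0<T-w(H)<\gamma$. By the choice of $\Theta$,
$$\sum_{h\in H}\big(2^\Gamma+2^{g(h)-1}\big)=\Gamma2^\Gamma+2^\Gamma-1.$$
Thus $|H|\le\Gamma$, and the binary expansion of $\sum_{h\in H}2^{g(h)-1}$ ends in $\Gamma$ ones. A sum of at most $\Gamma$ powers of two has $\Gamma$ ones only if it consists of $\Gamma$ distinct powers. Hence $H$ contains one summand from each class.

The quantity (10) is a multiple of $1/P'$ lying in $(0,2/P')$, so its double sum is zero. Reducing modulo 1 shows that $q_i$ divides $\sum_g(y_{gi}-y_i)$ for every $i\le m'$. These integers have absolute value less than $G2^\ell<q_i$, so they vanish. The double sum now gives
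$$0=\sum_{i,g}(y_{gi}^2-y_i^2)=\sum_{i,g}(y_{gi}-y_i)^2.$$
Therefore all groups use the same assignment of each $Y_i$. By compatibility, they also use the same assignment of each $X_i$. The formula is satisfiable.

Apply Propositions 6 and 5, with $\sigma=1/(4R^2)$. We obtain $z^*\ge1/(4R^2P')$ if the formula is satisfiable, and $z^*=0$ otherwise.

*Size.* We have $\Gamma=O(v^{2/3})$ and $\log_2q_i=\ell+O(\log v)$. The number of summands and the numbers $Q_h$, $t_h$ and $T$ are all at most $2^{O(v^{2/3})}$. Hence $R$, $n$, the input length and the construction time are $2^{o(v)}$, while
$$a_{MAX}=RP=2^{v/(1+\eta)+o(v)},\qquad4R^2P'=2^{\eta v/(1+\eta)+o(v)}.$$
Since $\eta<\theta$, a satisfiable formula gives $z^*\ge a_{MAX}^{-\theta}$ for large $v$.

Finally, $(1+\theta-\varepsilon)/(1+\eta)\le1-\varepsilon/4$. An algorithm as in the statement, applied to all the sparse formulas, would solve $k$-SAT in time $2^{(1-\varepsilon/8)v+o(v)}$ for every $k$. This contradicts SETH. The assertion about $b$ follows from $b\le na_{MAX}$. □

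The exponent $1+\theta$ is attained by combining [19] with the profit rounding of Ibarra and Kim [15].

**Proposition 8.** *For $0<\tau\le1$, a rank-1 CG cut with violation greater than $z^*-\tau$ can be found in $O(n^4a_{MAX}/\tau)$ operations.*

*Proof.* By [19, Proposition 1 and Theorem 2], $z^*$ is the maximum over $u\in C$ and $I\subseteq N$ of
$$\sum_{j\in N}\lfloor ua_j\rfloor\bar x_j+\bar x(I)-\Big\lfloor ub+\sum_{j\in I}\big(1-\operatorname{frac}(ua_j)\big)\Big\rfloor,\tag{11}$$
and each such expression is the violation of a CG cut. In the term $\bar x(I)$, round every $\bar x_j$ down to a multiple of $\tau/n$. This loses less than $\tau$ and leaves $O(n^2/\tau)$ possible totals.

For a fixed $u$, dynamic programming finds, for every total, a set $I$ minimizing the sum inside the last floor. This takes $O(n^3/\tau)$ operations, and $|C|\le na_{MAX}$. □

**Corollary 9.** *A linear function can be optimized over the split closure of a binary knapsack set in time $O^*(a_{MAX})$. Under SETH, optimization over its first CG closure is not possible in time $O^*(a_{MAX}^{2-\varepsilon})$ for any $\varepsilon>0$.*

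*Proof.* By Proposition 1 and (11), both closures are described by inequalities of polynomial encoding length. For such polytopes, exact separation and exact optimization reduce to each other in oracle-polynomial time [14, Theorem 6.4.9]. Apply Theorems 4 and 7. □

## 4 Concluding remarks

For a binary knapsack set, enlarging the family of cuts from rank-1 CG cuts to split cuts lowers the exponent of $a_{MAX}$ in exact separation from two to at most one, assuming SETH. The quadratic cost for CG cuts comes from very small violations. At a fixed tolerance, such as the value $10^{-2}$ used in the experiments of [19], Proposition 8 is linear in $a_{MAX}$.

We have not tried to reduce the power of $n$ in Theorem 4, and Algorithm 1 is not proposed as a practical routine in its present form. The exchange in Proposition 2 is inexpensive, however, and could be tested as an improvement step for the heuristics of [19, 20].

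Two questions remain. We have not proved a matching linear lower bound for split cuts. Also, our hard instances rely on a largest weight with many prime factors, and we do not know whether exact CG separation remains quadratically hard when the weights are pairwise coprime.
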